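# Information Loss of Nearest-Neighbor Quantizers on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lazebnik and Raginsky proposed choosing a nearest-neighbor codebook so that the index of a feature vector is almost sufficient for its class label. This paper studies how large such a codebook must be in high dimensions. For $m$ Gaussian classes in $\mathbb R^d$ with arbitrary priors, means and nonsingular covariances, the best codebook of size $C$ has worst-case information loss of order $\min\{1,md/\log^2C\}$, up to a factor $\log^4d$. This holds when $m$ and $\log C$ are at most a small constant times $d$. The upper bound appends one constant coordinate to the features, and the lower bound holds for every partition into convex cells. We also consider standard Gaussian features with a fixed number of classes and posteriors whose Lipschitz constant does not depend on $d$. There, for large $d$, any fixed positive loss is attained with $\exp(d^{1-a})$ codevectors for some $a>0$, so the rate per dimension tends to zero. All results concern known distributions.**

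***Index Terms*—Quantization, information loss, sufficient statistics, Voronoi partitions, Gaussian mixtures, optimal transport.**

## I. Introduction

A nearest-neighbor quantizer replaces a feature vector $X\in\mathbb R^d$ by the index $K$ of the closest of $C$ codevectors. Lazebnik and Raginsky [1] position the codevectors so as to minimize $I(X;Y)-I(K;Y)$, the information lost about a label $Y$. Their paper leaves two questions about this design. The first is how much is given up by using convex cells: they suggest that the quadratic boundaries of a Gauss mixture quantizer might do better. The second is how far supervision can lower the rate, compared with a codebook built without labels.

Classical high-resolution theory does not address these questions for high-dimensional descriptors. It requires cells of small diameter, and hence at least order $d$ bits. We work below that threshold, with $\log C\le d$.

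Our first result answers the first question for Gaussian classes, in the worst case and up to logarithmic factors. With $m$ classes, cells bounded by quadrics reach loss $\varepsilon$ with $\log C=O(m\log(m/\varepsilon))$. For small fixed $\varepsilon$ and $m=o(d)$, convex cells can require $\log C$ of order $\sqrt{md/\varepsilon}$. Once a constant coordinate is appended to the features, nearest-neighbor codebooks always attain this value up to a factor $\log^2d$. Thus the loss decays only as the inverse square of the number of bits.

Our second result concerns arbitrary smooth posteriors of standard Gaussian features. A codebook chosen without labels needs order $d$ bits in the worst case. We show that a supervised codebook needs only $d^{1-a}$ bits, where $a>0$ depends on the smoothness, the number of classes and the target loss. The posterior may depend on all $d$ directions.

Section II reviews earlier work. Section III states the theorems and develops a method for building codebooks. Sections IV and V treat Gaussian classes and smooth posteriors, and Section VI discusses what remains open. The appendices prove two lemmas.

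## II. Previous Work

When cells may have any shape, minimizing information loss is a clustering problem in the probability simplex. Kartowsky and Tal [2] obtain the optimal order $C^{-2/(m-1)}$, and Bhatt et al. [3] bound the number of cells needed to retain a given fraction of the information. The geometry of the feature space plays no role in these results. In fixed dimension, asymptotic rates are known for Bregman quantization [4], for piecewise constants on convex partitions [5], and for prototype classifiers [6].

The closest earlier work is by De, Nadimpalli and Servedio [7]. Adapting a construction of Nazarov [8], they show that $\exp(\Theta(\sqrt d))$ halfspaces are necessary and sufficient to approximate the ball of radius $\sqrt d$ to small constant error in Gaussian measure; see also [9]. This is the counterpart of our first theorem for two concentric spherical classes at fixed accuracy. Their bound on the convex influence of a polytope is analogous to our inequality (6). We treat arbitrary Gaussian classes and arbitrary convex partitions, and we find the joint dependence on the dimension, the number of classes and the accuracy. This requires measuring many quadratic forms at once, and a lower bound based on optimal transport inside a cell.

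Several tools are borrowed. The passage from maxima of affine functions to Voronoi diagrams is classical [10]. Lemma 2 is a form of channel simulation by random codebooks [11], [12]. Section V uses the idea of De and Servedio [13] of decomposing a polynomial into spectrally regular parts, together with the Malliavin–Stein method [14].

## III. The Approach

### A. Setting and Main Results

Let $Y$ take $m$ values and let $P_x$ be its posterior given $X=x$. The loss of a quantizer $K=K(X)$ is

$$I(X;Y)-I(K;Y)=\min_{\pi_1,\dots,\pi_C}\mathbb E\,D(P_X\|\pi_K),\tag{1}$$

where $D$ is relative entropy and logarithms are natural.

Let $L_{\rm nn}(C)$ be the infimum of (1) over nearest-neighbor quantizers with at most $C$ codevectors in $\mathbb R^{d+1}$, applied to the *padded* feature $(X,0)$. Let $L_{\rm cvx}(C)$ be the infimum over partitions of $\mathbb R^d$, up to null sets, into at most $C$ convex cells. Nearest-neighbor cells are convex, with or without padding, so $L_{\rm cvx}\le L_{\rm nn}$.

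We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute unless stated otherwise.

**Theorem 1.** *There are absolute constants $c,c'>0$ with the following properties.*

*(a) Let $2\le m\le d$. If $X$ given each label is a nondegenerate Gaussian vector in $\mathbb R^d$, then for any priors and $2\le C\le e^d$,*
$$L_{\rm nn}(C)\le c'\,\frac{md\,\log^4d}{\log^2C}.$$

*(b) Let $2\le m\le cd$. There is a problem with $m$ centered Gaussian classes, all with covariances between $I/2$ and $2I$, such that for all $2\le C\le e^{cd}$,*
$$L_{\rm cvx}(C)\ge c\,\min\Big\{1,\frac{md}{\log^2C}\Big\}.$$

For comparison, round each number $\log(\max_jP_x(j)/P_x(y))$ down to a multiple of $\varepsilon$ and cap it at $\log(m/\varepsilon)$. This quantizer has loss $O(\varepsilon)$ and $\log C=O(m\log(m/\varepsilon))$. For Gaussian classes its cells are bounded by quadrics.

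**Theorem 2.** *For every $m$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For every $k$ there are $a=a(k)>0$ and $d_0=d_0(m,\varepsilon,k)$ such that, if $d\ge d_0$, $X\sim N(0,I_d)$, and each function $x\mapsto P_x(y)$ is within $\eta$ in $L^2(\gamma)$ of a polynomial of degree at most $k$, then some nearest-neighbor codebook in $\mathbb R^d$, without padding, has loss at most $\varepsilon$ and $\log C\le d^{1-a}$.*

If $\mathbb E|\nabla f(X)|^2\le\Lambda^2$, the Hermite expansion of $f$ above degree $k$ has squared norm at most $\Lambda^2/k$. So Theorem 2 covers all $\Lambda$-Lipschitz posteriors. By [15], it also covers deterministic labels whose class regions have bounded Gaussian surface area.

Supervision is essential here. For any quantizer fixed in advance, $\sum_iI(K;X_i)\le\log C$. So for some $i$, the binary label with $P_x(1)=1/(1+e^{-x_i})$ has $I(K;Y)\le(\log C)/d$, although $I(X;Y)$ is a positive constant.

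### B. Building Codebooks from Queries

A *query of size $N$* is a list of $N$ affine functions of $x$. Its answer is the index of the largest one, with ties going to the first. For example, locating a linear functional among $N$ consecutive intervals is a query of size $N$.

A *protocol* asks finitely many queries adaptively, using a random seed independent of $(X,Y)$, and outputs a function of the seed and the answers. Its *cost* is the maximum, over seeds and answer sequences, of the sum of the logarithms of the query sizes.

**Lemma 1.** *Suppose $X$ has a density, and a protocol of cost at most $\log C$ outputs a distribution $\hat\pi$ whose entries are bounded away from zero. Then $L_{\rm nn}(C)\le\mathbb E\,D(P_X\|\hat\pi)$. If all its affine functions are constant along a fixed unit vector $e$, the same bound holds without padding.*

*Proof.* Fix a seed that does at least as well as the average. Delete repeated functions from each query, so that ties have probability zero. There are at most $C$ complete answer sequences. To each one attach $\sum_l\eta^ls_l$, where $s_l$ is the function it selects in its $l$th query.

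Suppose a sequence first departs from the true answers at query $l$. It loses a positive multiple of $\eta^l$ there and recovers only $O(\eta^{l+1})$ later. So for almost every $x$, the true sequence has the largest attached function once $\eta$ is small enough.

Represent an attached function $\langle v,x\rangle+b$ by the codevector $(v,h)$, where $h=(H^2-2b-|v|^2)^{1/2}$ and $H$ is large. Its squared distance from $(x,0)$ is $|x|^2+H^2-2(\langle v,x\rangle+b)$, so the nearest codevector has the largest function. In the unpadded case use $v+he$ and let $H\to\infty$, so that the differences between the values of $h$ tend to zero. Bounded convergence and (1) finish the proof. ∎

Random queries can sample from Gibbs distributions. Let $Q$ be a probability measure on a family of affine functions $s_\omega$ with $\int e^{s_\omega(x)}dQ<\infty$. Put
$$\ell_x(\omega)=\frac{e^{s_\omega(x)}}{\int e^{s_{\omega'}(x)}\,dQ(\omega')},\qquad dQ_x=\ell_x\,dQ.$$

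**Lemma 2.** *There is a random query of size $N$ whose answer determines a sample within total variation $Q_x(\log\ell_x>r)+e^r/N$ of $Q_x$, for every $x$ and $r$.*

*Proof.* Draw independent $\omega_1,\dots,\omega_N\sim Q$ and standard Gumbel variables $G_j$, and query the functions $s_{\omega_j}+G_j$. Given the $\omega_j$, the answer $J$ equals $j$ with probability proportional to $\ell_x(\omega_j)$. By Jensen's inequality, $\omega_J$ has $Q$-density at least $N\ell_x/(\ell_x+N-1)$. This falls short of $\ell_x$ by at most $\ell_x\min\{1,\ell_x/N\}$. ∎

### C. Measuring Many Quadratic Forms at Once

In this subsection and Section IV-A, $d$ is large, $\delta=d^{-20}$ and $\lambda=\log(1/\delta)$. Let $A_1,\dots,A_n$, with $n\le d$, be symmetric $d\times d$ matrices that are orthonormal in the Frobenius inner product. Write
$$A(u)=\sum_iu_iA_i,\qquad q(x)=(x^\top A_ix)_{i\le n}.$$

For $M\succeq0$, the function $e^{x^\top Mx/2}$ is a mixture of exponentials of linear functions. The matrices $A(u)$ are indefinite, but adding one common matrix makes almost all of them positive semidefinite. That matrix cancels when a Gibbs distribution is normalized, and its trace determines the cost. We use a multiple of
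$$\Sigma=\sqrt{d/n}\,\sum_iA_i^2+\sqrt{n/d}\,I,\qquad\operatorname{tr}\Sigma=2\sqrt{nd}.$$

**Lemma 3.** *For $\delta\le\sigma\le1$ there is a protocol of cost $O(\lambda^{3/2}\sqrt{nd}/\sigma+n\lambda^2)$ with the following property. For every $x$ with $|x|^2\le1/\delta$ and $x^\top\Sigma x\le10\lambda\operatorname{tr}\Sigma$, its output is within total variation $O(\lambda\delta)$ of $N(q(x),\sigma^2I_n)$.*

*Proof.* Let $B_i=\Sigma^{-1/2}A_i\Sigma^{-1/2}$ and $\|u\|_*=\|\sum_iu_iB_i\|$. Since $\Sigma^{-1}\preceq\sqrt{d/n}\,I$, we have $\sum_iB_i^2\preceq I$, and hence $\|u\|_*\le|u|$. Put $\kappa=2\sqrt\lambda$. For $g\sim N(0,I_n)$, the matrix Gaussian series inequality [16] gives
$$\Pr(\|g\|_*>\kappa)\le2de^{-\kappa^2/2}\le\delta.$$
Call $v$ *admissible* if $\|v\|_*\le2\kappa$ and $|v|\le2(\sqrt n+\kappa)$. Then $-2g$ is admissible with probability at least $1-2\delta$.

A round of the protocol starts from an estimate $\hat q$ and a scale $s$ for which $v=(q(x)-\hat q)/s$ is admissible. On $\mathcal G=\{u:\|u\|_*\le3\kappa\}$ define
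$$M(u)=\frac2s\big(3\kappa\Sigma+A(u)\big),\qquad\text{so that}\qquad0\preceq M(u)\preceq\frac{12\kappa}{s}\Sigma.$$
Under $Q$, let $u$ be standard Gaussian conditioned on $\mathcal G$, and let $z\sim N(0,I_d)$ be independent of it. Take
$$s_{u,z}(x)=\langle M(u)^{1/2}z,x\rangle-\langle u,\hat q\rangle/s.$$

Integrating $e^{s_{u,z}(x)}$ over $z$ gives $e^{\langle u,v\rangle}$ times a factor that does not depend on $u$. So under $Q_x$, the vector $u$ has law $N(v,I)$ conditioned on $\mathcal G$, an event of probability at least $1-\delta$. Given $u$, the vector $z$ has law $N(w,I)$ with $w=M(u)^{1/2}x$. Moreover,
$$\log\ell_x\le\langle u,v\rangle-\tfrac12|v|^2+\langle z,w\rangle-\tfrac12|w|^2+1.$$
Outside $Q_x$-probability $O(\delta)$, the right side is at most
$$|v|^2+|w|^2+\kappa^2+1=O\big(n+\lambda+\lambda^{3/2}\sqrt{nd}/s\big).\tag{2}$$

By Lemma 2, one query whose cost has the order (2) returns $u=v+g$, with a fresh standard Gaussian $g$, up to a coupling error $O(\delta)$. Replace $\hat q$ by $\hat q+su=q(x)+sg$ and halve $s$. The new value of $v$ is $-2g$.

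Start with $\hat q=0$ and the smallest scale $s=2^T\sigma\ge1/\delta$. This start is admissible because $|q(x)|\le|x|^2$. Stop after the round with $s=\sigma$. There are $O(\lambda)$ rounds, and summing their costs and failure probabilities proves the lemma. ∎

## IV. Gaussian Classes

### A. The Upper Bound

We prove Theorem 1(a). Bounded values of $d$ are handled by enlarging $c'$, since the loss never exceeds $\log m$. Let $\alpha_j$ and $p_j$ be the priors and class densities. The protocol first finds a class comparable to the true one. It then estimates the likelihoods in coordinates adapted to that class.

*Finding a reference class.* Choose affine coordinates in which class $i$ is $N(0,I)$ and class $j$ is $N(\mu,S)$ with $S$ diagonal. Say that $j$ is *near* $i$ if

- all eigenvalues of $S$ lie in $[\delta^4,\delta^{-4}]$;
- $|\mu|\le\delta^{-4}$;
- at most $b\lambda$ eigenvalues lie outside $[1/2,2]$, where $b$ is a large absolute constant.

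If $j$ is not near $i$, a test of cost $O(\lambda)$ distinguishes the two classes with both error probabilities $O(\delta)$. To see this, consider each way nearness can fail.

If $S_{ll}>\delta^{-4}$, test whether $|x_l|\le1/\delta$. If $S_{ll}<\delta^4$, test whether $|x_l-\mu_l|\le\delta$. If the first condition holds and the second fails, test whether $\langle x,\mu\rangle>|\mu|^2/2$. Chebyshev's inequality and the bound on the Gaussian density control these errors.

If the third condition fails, take $\lceil b\lambda/2\rceil$ coordinates whose variances are all above $2$ or all below $1/2$. Count those with $|x_l|\le1$ in the first case, and those with $|x_l-\mu_l|\le1$ in the second. These events are independent under each class, and their probabilities are separated by an absolute constant. Hoeffding's inequality bounds the errors.

Fix such a test for each pair of classes that are not mutually near. As long as such a pair survives, run its test and discard the loser. Then let $i_*$ be the first survivor. This costs $O(m\lambda)$. Outside probability $O(m\delta)$, the true class wins all its tests, and so $Y$ is near $i_*$.

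*Estimating the likelihoods.* For each possible value $i$ of $i_*$, let $\mathcal S_i$ be the set of classes near $i$. Use coordinates in which class $i$ is standard and class $j$ is $N(\mu_j,S_j)$. Let $E$ be the span, over $j\in\mathcal S_i$, of the means $\mu_j$ and the eigenvectors of $S_j$ with eigenvalues outside $[1/2,2]$. Then $\dim E=O(m\lambda)$.

Let $\Pi$ project onto $E^\perp$, and put $x''=\Pi x$, $x'=x-x''$ and $\Lambda_j=\Pi S_j^{-1}\Pi$. On $E^\perp$, both $\Lambda_j$ and $\Pi S_j\Pi$ have spectrum in $[1/2,2]$. Up to a known constant,
$$\log p_j(x)=-\tfrac12x''^\top\Lambda_jx''-(x'-\mu_j)^\top S_j^{-1}x''-\tfrac12(x'-\mu_j)^\top S_j^{-1}(x'-\mu_j).\tag{3}$$

Suppose $|x|\le\delta^{-5}$. Interval queries give an estimate $\hat x'$ within $\delta^{20}$ of $x'$. Further interval queries locate each linear functional $(\hat x'-\mu_j)^\top S_j^{-1}x''$ within $\delta/2$. This determines the sum of the last two terms of (3) within $\delta$, at cost $O(m\lambda^2)$. For the first term, apply Lemma 3 to $x''$ and an orthonormal basis of the span of the $\Lambda_j$.

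Under any class in $\mathcal S_i$, the vector $X''$ is centered Gaussian with covariance at most $2I$. By the usual tail bound for Gaussian quadratic forms, the hypotheses of Lemma 3 and the bound $|X|\le\delta^{-5}$ fail with probability $O(\delta)$. A union bound over $i$ accounts for the dependence of $i_*$ on $X$.

We can therefore couple the protocol with variables $\xi_j$, $j\in\mathcal S_{i_*}$, which given $(X,Y)$ are jointly centered Gaussian with
$$\operatorname{Var}(\xi_j-\xi_k)=\tfrac14\sigma^2\|\Lambda_j-\Lambda_k\|_F^2.$$
Outside a failure event of probability $O(m\lambda\delta)$, we have $Y\in\mathcal S_{i_*}$, and the protocol knows each $\log p_j(X)+\xi_j$ within $\delta$. It forms the posterior $\pi'$ on $\mathcal S_{i_*}$ from these estimates and outputs $\hat\pi=(1-\delta)\pi'+\delta/m$.

*Bounding the loss.* The noise is large only for pairs of classes that are rarely confused. Let $\beta_{jk}=\int\sqrt{p_jp_k}$. Given $x'$, class $j$ is Gaussian on $E^\perp$ with precision $\Lambda_j$. Let $t_l\in[1/4,4]$ be the eigenvalues of $\Lambda_j^{-1/2}\Lambda_k\Lambda_j^{-1/2}$ on $E^\perp$. Integrating first over $x''$ gives
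$$\beta_{jk}\le\prod_l\Big(\frac{2\sqrt{t_l}}{1+t_l}\Big)^{1/2},\qquad\text{and hence}\qquad\|\Lambda_j-\Lambda_k\|_F^2\lesssim\log\frac1{\beta_{jk}}.$$
Thus $\mathbb E[e^{\xi_j-\xi_k}\mid X,Y]\le\beta_{jk}^{-\zeta}$, where $\zeta=b'\sigma^2$ and $b'\ge1$ is absolute.

Define
$$U=\mathbf 1\{Y\in\mathcal S_{i_*}\}\sum_{j\in\mathcal S_{i_*}}P_X(j)e^{\xi_j-\xi_Y}.$$
The numbers $w_{jk}=\mathbb E[P_X(j)P_X(k)]$ sum to one and satisfy $w_{jk}\le\sqrt{\alpha_j\alpha_k}\,\beta_{jk}$. For $\zeta\le1$, Jensen's inequality gives
$$\mathbb EU\le\sum_{j,k}w_{jk}\beta_{jk}^{-\zeta}\le\Big(\sum_{j,k}\sqrt{\alpha_j\alpha_k}\Big)^\zeta\le m^\zeta.$$

Outside the failure event,
$$\log\frac{P_X(Y)}{\hat\pi(Y)}\le\log U+4\delta\le\zeta\log m+m^{-\zeta}U-1+4\delta.$$
On the failure event the left side is at most $\log(m/\delta)$. Therefore
$$\mathbb E\,D(P_X\|\hat\pi)\le\zeta\log m+O(m\lambda^2\delta).$$

Given $1/d\le\varepsilon\le\log m$, take $\zeta=\varepsilon/(2\log m)$. The loss is at most $\varepsilon$ and the total cost is $O(\lambda^2\sqrt{md/\varepsilon})$. Now set $\varepsilon=c'md\log^4d/\log^2C$, which is at least $1/d$. If it exceeds $\log m$ there is nothing to prove. Otherwise the cost is at most $\log C$ for large $c'$, and Lemma 1 applies. ∎

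### B. The Lower Bound

We prove Theorem 1(b). Put $n=\lfloor m/2\rfloor$. Let $G_1,\dots,G_n$ be square matrices of order $\lfloor d/2\rfloor$ with independent standard Gaussian entries. A net argument and the bound on the least singular value of a Gaussian matrix [17] show that, with positive probability,
$$\Big\|\sum_iu_iG_i\Big\|\lesssim\sqrt d\,|u|,\qquad\Big\|\sum_iu_iG_i\Big\|_F\gtrsim d\,|u|\qquad\text{for all }u.$$
Let $A_1,\dots,A_n$ be an orthonormal basis for the span of the matrices $\left(\begin{smallmatrix}0&G_i\\G_i^\top&0\end{smallmatrix}\right)$, with a zero row and column added if $d$ is odd. Every $A(u)$ has a symmetric spectrum, and for an absolute constant $a_0$,
$$\operatorname{tr}A(u)=0,\qquad\|A(u)\|_F=|u|,\qquad\|A(u)\|\le a_0|u|/\sqrt d.\tag{4}$$

Take $2n$ equiprobable classes $(i,\pm)$ with laws $N(0,(I\mp A_i)^{-1})$. For odd $m$, split one class into two identical copies, which does not change the loss. Since $d\ge2/c$, we may assume $\|A_i\|\le1/2$.

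The density of class $(i,\pm)$ relative to $\gamma$ is $\det(I-A_i^2)^{1/4}e^{\pm q_i/2}$, and the determinant factor is at least $e^{-1/2}$. Given $x$ and $i$, the sign is $+$ with probability $\varphi(q_i(x))$, where $\varphi(t)=1/(1+e^{-t})$. By the chain rule and Pinsker's inequality, every quantizer satisfies
$$I(X;Y)-I(K;Y)\ge\frac1n\sum_i\mathbb E_\gamma\big(\varphi(q_i)-\varphi(z_{K,i})\big)^2\tag{5}$$
for some numbers $z_{K,i}$ that depend only on the cell and on $i$.

Let $\nu$ be $\gamma$ conditioned on a convex cell, let $\theta$ be its mean, and put
$$\Delta(\nu)=|\theta|^2+\operatorname{tr}(I-\operatorname{Cov}\nu).$$
Both terms are nonnegative, the second by the Brascamp–Lieb inequality [18]. By the law of total variance, they have the same average over the cells. Also $|\theta|^2\le2D(\nu\|\gamma)=2\log(1/\gamma(\text{cell}))$. Hence
$$\mathbb E_\gamma\,\Delta(\nu_K)\le4\log C.\tag{6}$$

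The next lemma, proved in Appendix A, says that a convex cell with small $\Delta$ cannot localize $q$.

**Lemma 4.** *Assume (4). There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $\sqrt{nd}\le R\le c_0d$, and let $\nu$ be $\gamma$ conditioned on a convex set, with $\Delta(\nu)\le8R$. Then for $s=c_0\sqrt{nd}/R$ and every $z\in\mathbb R^n$,*
$$\frac1n\sum_i\mathbb E_\nu\min\{1,|q_i-z_i|/s\}\ge c_0.$$

Take $R=\max\{\log C,\sqrt{nd}\}$, which is at most $c_0d$ when $c$ is small. By (6), the lemma applies to cells of total $\gamma$-measure at least $1/2$. So for $x\sim\gamma$ and a uniform index $i$, we have $|q_i-z_{K,i}|\ge c_0s/2$ with probability at least $c_0/4$.

Since $\mathbb E_\gamma q_i^2=2$, we also have $|q_i|\le4/\sqrt{c_0}$ outside probability $c_0/8$. When both inequalities hold, $|\varphi(q_i)-\varphi(z_{K,i})|\gtrsim s$. By (5), the loss is at least a constant times $nd/R^2$. ∎

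## V. Smooth Posteriors at Vanishing Rate

In this section and Appendix B, $X\sim N(0,I_d)$, $d$ is large, and constants may depend on the degree $k$.

For a tensor $T$ of order $k$, let $I_k(T)$ be the polynomial in the $k$th Wiener chaos with leading term $\langle T,x^{\otimes k}\rangle$. We use three standard facts about symmetric tensors and Gaussian polynomials [14]:

- $\|I_k(T)\|_2^2=k!\,\|T\|_F^2$.
- $I_j(S)I_k(T)=\sum_rr!\binom jr\binom krI_{j+k-2r}(S\otimes_rT)$, where $\otimes_r$ contracts $r$ pairs of indices.
- $\|f\|_p\le p^{j/2}\|f\|_2$ for $p\ge2$ and polynomials $f$ of degree at most $j$.

Call a symmetric tensor $T$ with $\|T\|_F\le1$ *$\tau$-regular* if, for $1\le r<k$, its flattening into a $d^r\times d^{k-r}$ matrix has operator norm at most $\tau$. Say that a function $f$ is *$a$-measurable* if some protocol of cost at most $d^{1-a}$ outputs $\hat f$ with
$$\Pr\big(|\hat f-f(X)|>d^{-a}\big)\le d^{-a}.$$

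**Lemma 5.** *For $k\ge2$ and $0<b<1$ there is $a>0$ such that, for all large $d$, $I_k(T)$ is $a$-measurable whenever $T$ is $d^{-b}$-regular.*

The proof is in Appendix B. Regularity can be removed by induction on the degree.

**Lemma 6.** *For each $k\ge1$ there is $a_k\in(0,1)$ such that, for all large $d$, every polynomial $f$ of degree at most $k$ with $\|f\|_2\le1$ is $a_k$-measurable.*

*Proof.* For $k=1$, one interval query of cost $O(\log d)$ gives $a_1=1/2$. For $k\ge2$, put $a=a_{k-1}$ and $\tau=d^{-a/20}$, and let $T$ be the symmetric leading tensor of $f$.

If $T$ is not $\tau$-regular, there are symmetric unit tensors $S,S'$ of orders $r$ and $k-r$ with $t=\langle T,S\otimes S'\rangle\in(\tau,1]$. Subtract $t$ times the symmetrization of $S\otimes S'$ from $T$. This lowers $\|T\|_F^2$ by at least $\tau^2$. After $N\le d^{a/10}$ such steps the remaining tensor $T$ is $\tau$-regular. The product formula gives
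$$f=I_k(T)+\sum_{i\le N}f_if_i'+f_0,$$
where $f_i$, $f_i'$ and $f_0$ have degree less than $k$. For $i\ge1$ the factors have norm $O(1)$, and $\|f_0\|_2=O(d^{a/10})$.

Normalize these $2N+1$ polynomials and measure them by the induction hypothesis. The cost is $O(d^{1-9a/10})$. By Chebyshev's inequality, all the factors are at most $d^{a/5}$ in absolute value outside probability $O(d^{-3a/10})$. So we obtain $f-I_k(T)$ with error and failure probability $O(d^{-a/4})$. Lemma 5 handles $I_k(T)$. ∎

*Proof of Theorem 2.* Let $f_y$ be the orthogonal projection of $P_x(y)$ onto polynomials of degree at most $k$. A Hermite monomial of such degree involves at most $k$ coordinates. Hence there is one coordinate such that averaging over it changes every $f_y$ by at most $\sqrt{mk/d}$ in $L^2$.

Apply Lemma 6 to the averaged polynomials in the other $d-1$ coordinates. For large $d$ the total cost is below $d^{1-a_k/2}$. Clip the estimates to $[0,1]$, take a nearest probability vector in $\ell_1$, and mix it with the uniform distribution with weight $\eta$. The output $\hat\pi$ has entries at least $\eta/m$, and
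$$\mathbb E\|P_X-\hat\pi\|_1\le4m\eta+o(1).$$
For such a vector, $D(P\|\hat\pi)\le\|P-\hat\pi\|_1\log(em/\eta)$. Choose $\eta$ so that $4m\eta\log(em/\eta)<\varepsilon/2$. No query uses the omitted coordinate, so the unpadded case of Lemma 1 applies. ∎

## VI. Discussion

The two theorems quantify the cost of the nearest-neighbor constraint and the benefit of supervision. For a fixed number of Gaussian classes and a small fixed loss, quadratic boundaries need a bounded number of cells, while convex cells can need $\exp(\Omega(\sqrt d))$. For smooth posteriors of standard Gaussian features, supervision reduces the rate per dimension from a positive constant to zero.

Theorem 1 leaves a factor $\log^4d$ between its bounds, and we have not removed the padded coordinate from part (a). The exponent in Theorem 2 is not claimed to be sharp. For small $\varepsilon$ and large $k$, the exponent $1-a$ cannot be less than $1/2$: apply the argument of Section IV-B with $n=1$ to the posterior $\varphi(q_1(x))$, whose mean squared gradient is at most $1/4$. Determining the best exponent for each degree is open. Finally, our codebooks are built from the true distribution, and we do not show that the descent algorithm of [1] finds them.

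## Appendix A
## Convex Cells Cannot Localize Quadratic Forms

We prove Lemma 4. We use four facts about a probability measure $\nu$ with density $e^{-V}$ on a convex set, where $\nabla^2V\succeq H\succeq I/2$ for a constant matrix $H$ [18], [19].

1. $\operatorname{Cov}\nu\preceq H^{-1}$ (Brascamp–Lieb).
2. $\mathbb E_\nu|x-\mathbb E_\nu x|^6\lesssim d^3$ (Gaussian concentration).
3. If $H=I$ and $(x,x')$ is the optimal quadratic coupling of $\nu$ and $\nu'$, then $\mathbb E|x-x'|^2\le2D(\nu'\|\nu)$ (Talagrand's inequality).
4. For that coupling and $0\le\eta\le1$, the law of $(1-\eta)x+\eta x'$ has relative entropy at most $\eta D(\nu'\|\nu)$ with respect to $\nu$ (McCann's displacement convexity).

We first show that tilting $\nu$ moves $q$ in any prescribed direction. A short step along the transport to the tilted measure costs little relative entropy. If $q$ were concentrated, that step would reveal more about the direction than its cost allows.

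Put $t=bR/\sqrt d$, where $b\ge1$ is a large constant, so that $t\ge\sqrt n$. We choose $c_0$ after $b$, so that $t/\sqrt d\le bc_0$ is as small as needed. In particular, $2a_0t/\sqrt d\le1/2$. The implicit constants below do not depend on $b$ or $c_0$.

*Step 1: the cost of tilting.* Fix a unit vector $u$ and write $A=A(u)$. Let $d\nu_u\propto e^{t\langle u,q\rangle}d\nu$. Its potential has Hessian $I-2tA\succeq I/2$. Let $(x,x')$ be the optimal coupling of $\nu$ and $\nu_u$, and put
$$W^2=\mathbb E|x'-x|^2,\qquad h=\mathbb E\langle u,q(x')-q(x)\rangle.$$
Jensen's inequality gives $D(\nu_u\|\nu)\le th$, so $W^2\le2th$. Since $\mathbb E|x|^2\le d+8R\le2d$,
$$h=\mathbb E(x'-x)^\top A(x'+x)\le3a_0W+a_0W^2/\sqrt d\le3a_0W+h/2.$$
Consequently,
$$W\lesssim t,\qquad D(\nu_u\|\nu)\lesssim t^2.\tag{7}$$
The mean $\theta'$ of $\nu_u$ satisfies $|\theta'|^2\lesssim R+t^2\lesssim d$. By fact 2, both $|x|$ and $|x'|$ have sixth moment $O(d^3)$.

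*Step 2: the effect of tilting.* By fact 1, the matrices
$$\Gamma=I-\operatorname{Cov}\nu,\qquad\Gamma'=(I-2tA)^{-1}-\operatorname{Cov}\nu_u$$
are positive semidefinite. From (4),
$$\operatorname{tr}[A(I-2tA)^{-1}]\ge t,\qquad\operatorname{tr}(I-2tA)^{-1}\le d+8t^2.$$
The coupling gives $\operatorname{tr}\operatorname{Cov}\nu_u\ge\operatorname{tr}\operatorname{Cov}\nu-2\sqrt d\,W$. Hence $\operatorname{tr}\Gamma'\le8R+8t^2+2\sqrt d\,W$, and
$$\begin{aligned}h&=\operatorname{tr}[A(I-2tA)^{-1}]-\operatorname{tr}A\Gamma'+\operatorname{tr}A\Gamma+\theta'^\top A\theta'-\theta^\top A\theta\\&\ge t-O\big(R/\sqrt d+t^2/\sqrt d+W\big).\end{aligned}$$
For large $b$ and small $c_0$, this gives $h\ge t/2-O(\sqrt{th})$. Therefore $h\gtrsim t$.

*Step 3: a short step in a random direction.* Let $u=\epsilon/\sqrt n$, with $\epsilon$ uniform on $\{\pm1\}^n$. Given $\epsilon$, draw $(x,x')$ as above. For a small constant $c_2\le1$, set
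$$\eta=c_2n/t^2,\qquad x_\eta=(1-\eta)x+\eta x',\qquad s_0=\eta t/\sqrt n.$$
Mutual information is at most the average relative entropy to any fixed measure. So fact 4 and (7) give
$$I(\epsilon;x_\eta)\lesssim\eta t^2=c_2n.\tag{8}$$

Let $v=(q(x_\eta)-q(x))/s_0$. Since $q$ is quadratic,
$$\frac1n\,\mathbb E[\langle\epsilon,v\rangle\mid\epsilon]=\frac{h-(1-\eta)\,\mathbb E[(x'-x)^\top A(x'-x)\mid\epsilon]}{t}\ge\frac ht-O\Big(\frac t{\sqrt d}\Big)\ge c_1,$$
where $c_1>0$ does not depend on $c_2$. By (4), the variable $N=|v|/\sqrt n$ satisfies
$$N\le a_0\,\frac{|x'-x|}{t}\cdot\frac{2|x|+|x'|}{\sqrt d}.$$
Hölder's inequality and Step 1 give $\mathbb EN^{3/2}\lesssim1$.

Clipping the coordinates of $v$ to $[-B,B]$ changes them on average by at most $\min\{N,N^2/B\}\le N^{3/2}/\sqrt B$. Fix $B\ge1$, independent of $c_2$, so that the expectation of this change is at most $c_1/4$.

Suppose now that
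$$\frac1n\sum_i\mathbb E_\nu\min\{1,|q_i-z_i|/s_0\}<\frac{c_1}{8B}.\tag{9}$$
Let $Z_i$ be $(q_i(x_\eta)-z_i)/s_0$, clipped to $[-B,B]$. It is a function of $x_\eta$, and it differs from the clipped $v_i$ by at most $2B\min\{1,|q_i(x)-z_i|/s_0\}$. Hence $\frac1n\sum_i\mathbb E\epsilon_iZ_i\ge c_1/2$. By independence of the signs and Pinsker's inequality,
$$I(\epsilon;x_\eta)\ge\sum_iI(\epsilon_i;Z_i)\ge\sum_i\frac{(\mathbb E\epsilon_iZ_i)^2}{2B^2}\ge\frac{c_1^2n}{8B^2}.$$
This contradicts (8) when $c_2$ is small, so (9) is false. Since $s_0=(c_2/b)\sqrt{nd}/R$, the lemma follows after decreasing $c_0$. ∎

## Appendix B
## Measuring a Regular Polynomial

We prove Lemma 5. Put
$$\tau=d^{-b},\qquad p=\lfloor\tau^{-1/(2k+4)}\rfloor,\qquad\rho=p^{-1/(4k)}.$$
A noisy observation $\rho x+z$, with $z\sim N(0,I_d)$, costs about $\rho^2d$ to simulate. It carries only a weak signal about $I_k(T)(x)$, and we amplify that signal by weighting the codebook. Define
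$$h(y)=(1+\rho^2)^{k/2}I_k(T)\Big(\frac y{\sqrt{1+\rho^2}}\Big),\qquad w(y)=(\sqrt p+h(y))^{2p},\qquad Z(x)=\mathbb E_z\,w(\rho x+z).$$

*Step 1: $\log Z$ determines the polynomial.* As a function of $(x,z)\in\mathbb R^{2d}$, the polynomial $h(\rho x+z)$ lies in the $k$th chaos. Its tensor has $2^k$ blocks, and a block with $l$ indices belonging to $z$ equals $\rho^{k-l}T$. Let $h_l$ be the contribution of all such blocks. Then
$$h_0=\rho^kI_k(T)(x).$$
For fixed $x$, the polynomial $h_l$ lies in the $l$th chaos in $z$. The flattenings of its tensor have operator norm $O(\tau)$.

Put $W=\sum_{l\ge1}h_l$ and $\Gamma=\sum_{l\ge1}l^{-1}\langle\nabla_zW,\nabla_zh_l\rangle$. Gaussian integration by parts gives, for every polynomial $f$,
$$\mathbb E_z[Wf(W)]=\mathbb E_z[\Gamma f'(W)].\tag{10}$$

Expand $\Gamma$ by the product formula on $\mathbb R^{2d}$. Its constant term is $v=\mathbb EW^2=O(1)$. Every other term contracts between $1$ and $k-1$ indices of two tensors. Such a contraction is a product of submatrices of their flattenings, so its Frobenius norm is $O(\tau)$. Thus $\mathbb E(\Gamma-v)^2=O(\tau^2)$.

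Apply Markov's inequality in $x$ and hypercontractivity in $z$. Outside a set of $x$ of measure $O(\tau+\rho^{2k})$,
$$|h_0|\le1,\qquad\|\Gamma-v\|_{L^p(z)}\le p^{k-1}\sqrt\tau\le p^{-3}.\tag{11}$$
Fix such an $x$ and put $\mu=\sqrt p+h_0$. With an independent $G\sim N(0,1)$, define
$$\Psi(t)=\mathbb E\big(\mu+\sqrt t\,W+\sqrt{(1-t)v}\,G\big)^{2p},\qquad0\le t\le1.$$
Jensen's inequality gives $\Psi\ge1$. By (10), (11) and Hölder's inequality,
$$|\Psi'|\le p(2p-1)\,\|\Gamma-v\|_{L^p(z)}\,\Psi^{1-1/p}\le\Psi.$$
Hence $|\log Z(x)-F(\mu)|\le1$, where $F(\mu)=\log\mathbb E(\mu+\sqrt v\,G)^{2p}$ is a known function.

The moments $M_j=\mathbb E(\mu+\sqrt v\,G)^j$ are positive and satisfy $M_{j+1}=\mu M_j+jvM_{j-1}$. So $M_{2p}\le(\mu+2pv/\mu)M_{2p-1}$, and
$$F'(\mu)=2p\,M_{2p-1}/M_{2p}\gtrsim\sqrt p\qquad\text{for }|\mu-\sqrt p|\le1.$$
An estimate of $\log Z(x)$ with error $O(\log d)$ therefore determines $I_k(T)(x)$ with error
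$$O(\rho^{-k}p^{-1/2}\log d)=O(p^{-1/4}\log d).\tag{12}$$

*Step 2: measuring $\log Z$.* For $y\sim N(0,I_d)$, consider the affine function $s_y(x)=\rho\langle y,x\rangle+\log w(y)$, which is defined almost surely. Completing the square gives
$$\mathbb E_ye^{s_y(x)}=e^{\rho^2|x|^2/2}Z(x),\qquad\mathbb E_ye^{2s_y(x)}=e^{2\rho^2|x|^2}\,\mathbb E_zw(2\rho x+z)^2.$$
Since $|h(y)|\le d^{O(1)}(1+|y|)^k$ and $p\le d$, we have $\mathbb E\,w(2\rho X+z)^2\le d^{O(p)}$. Also $Z(x)\ge1$ under (11). So outside a further set of measure $O(1/d)$, the second moment of $e^{s_y(x)}$ is at most $\exp(2\rho^2d+O(p\log d))$ times its squared mean.

Take $N$ to be $d$ times this factor, rounded up. Draw independent $y_1,\dots,y_N$ and standard Gumbel variables $G_j$. By Chebyshev's inequality, $N^{-1}\sum_je^{s_{y_j}(x)}$ is within a factor $2$ of its mean outside probability $O(1/d)$. Given the $y_j$, the maximum of $s_{y_j}(x)+G_j$ is distributed as $\log\sum_je^{s_{y_j}(x)}$ plus a Gumbel variable. Thus, outside probability $O(1/d)$,
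$$\max_j\{s_{y_j}(x)+G_j\}=\log N+\tfrac12\rho^2|x|^2+\log Z(x)+O(\log d).$$

One query of size $N$ finds the maximizing index $J$. Since $N\le e^d$ for large $d$, the vectors $X,y_1,\dots,y_N$ all have norm at most $d$ outside probability $O(1/d)$. An interval query of cost $O(\log d)$ then locates $\langle y_J,x\rangle$, and hence the maximum, within $1$. Repeat the procedure with $w\equiv1$ and subtract. The term $\rho^2|x|^2/2$ cancels, leaving $\log Z(x)$ with error $O(\log d)$.

The total cost is $O(\rho^2d+p\log d)$, the failure probability is $O(\tau+\rho^{2k}+1/d)$, and the error is given by (12). The cost divided by $d$, the failure probability and the error are each bounded by a negative power of $d$. ∎
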